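\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath,amsthm}

\renewcommand{\Re}{\mathrm{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Best Decay Rate with Finitely Many Digits for the
Two-Mass-Spring Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How much of the optimal decay rate of the two-mass-spring system is lost
when the transfer function coefficients of its second-order controller must
be multiples of $1/q$? We determine the least possible loss, up to constant
factors, for every large $q$. Its order lies between $q^{-1/2}$ and
$q^{-2/5}$, and every exponent in this range occurs. When $q$ is a power of a
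fixed base the least loss is $q^{-2/5+o(1)}$, whereas rounding the optimal
controller loses $q^{-1/6+o(1)}$. More generally, for an affine family of
polynomials with rational data, near a sharp minimizer of the abscissa at
which $d\ge2$ parameters produce a single rightmost root of multiplicity
$d+1$, we give a formula for the exponent under an explicit irrationality
condition. The exponent depends on the arithmetic of the optimum: three
families with a sextuple optimal root have exponents $1/3$, $2/5$ and $5/11$.
The proofs use Diophantine approximation.
\end{abstract}

\section{Problem Statement}

Two unit masses are joined by a unit spring. A force acts on one of them and
the position of the other is measured. A second-order controller with real
coefficients $\xi=(x_0,x_1,y_0,y_1,y_2)$ produces the closed-loop polynomial
\begin{equation}\label{tms}
p_\xi(s)=(s^4+2s^2)(s^2+x_1s+x_0)+y_2s^2+y_1s+y_0 .
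\end{equation}
The asymptotic decay rate is $-\alpha(p_\xi)$, where the abscissa $\alpha(p)$
is the largest real part of a root of $p$. Put $\sigma=\sqrt{15}/5\approx
0.7746$. Henrion and Overton \cite{HO} showed that
\[
\xi^*=\Big(7,\ \frac{6\sqrt{15}}5,\ \frac{27}{125},\
\frac{54\sqrt{15}}{125},\ -\frac{43}5\Big),
\qquad p_{\xi^*}(s)=(s+\sigma)^6,
\]
is a sharp local minimizer of the abscissa. It is also a global minimizer
\cite{BGMO}.

It is reported in \cite[Section 6]{HO} that rounding $\xi^*$ to four decimal
places reduces the decay rate to $0.6622$. We ask how much of such a loss is
unavoidable. In other words, for a positive integer $q$ we study
\begin{equation}\label{Delta}
\Delta(q)=\inf\{\alpha(p_\xi)-\alpha(p_{\xi^*}):\ \xi\in q^{-1}\Z^5\}.
\end{equation}
Controllers with $k$ fractional digits in base $b$ correspond to $q=b^k$.

The fragility of optimal controllers \cite{KB} and the choice of realizations
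that tolerate rounding \cite{GL} have been studied extensively. Closer to
(\ref{Delta}) are the greedy truncation method of Skaf and Boyd \cite{SB},
which certifies a given decay rate, and the lattice methods for filter design
in \cite{BFH}. These are algorithms for finding good coefficients. We know of
no published determination of the best possible loss at a multiple pole.

Section \ref{near} describes the set of nearly optimal controllers.
Section \ref{grid} finds the order of $\Delta(q)$ for every large $q$.
Section \ref{digits} shows that $\Delta(q)=q^{-2/5+o(1)}$ for $q=b^k$, and
that rounding loses $q^{-1/6+o(1)}$. Section \ref{general} treats other plants
with rational data, under a hypothesis stated in Section \ref{near}.
Section \ref{examples} gives examples, including a controller with four
decimal places and decay rate above $0.76$. Section \ref{conclusions} says
what remains open.

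We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ for
$X\lesssim Y\lesssim X$. Implied constants may depend on the family of
polynomials, but never on $q$ or on the small parameter $\delta$.

\section{Nearly Optimal Controllers}\label{near}

It costs little to work with a general family
\[
p_\xi=p^0+\xi_1p^1+\dots+\xi_dp^d,\qquad \xi\in\R^d,\quad d\ge2,
\]
where the polynomials $p^i$ have rational coefficients, $p^0$ is monic of
degree $M$, and the others have smaller degree. Let $n=d+1$. We assume the
following.

\begin{itemize}
\item[(H)] The polynomial $p^*=p_{\xi^*}$ has a real root $z$ of multiplicity
$n$, and its other $M-n$ roots have real part less than $z$. There are
$\tau>0$ and a bounded neighborhood $\N$ of $\xi^*$ on which
$\alpha(p_\xi)\ge z+\tau\|\xi-\xi^*\|$.
\end{itemize}

In this setting $\Delta(q)$ denotes the minimum of $\alpha(p_\xi)-z$ over
$\N\cap q^{-1}\Z^d$. It tends to zero, by continuity of $\alpha$. Put $t=s-z$
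and let $c_j(p)$ be the coefficient of $t^j$ in $p$.

The first lemma gives a test for (H). It also shows that, when the test
applies, the restriction to $\N$ is immaterial for large $q$. The use of
positivity of coefficients comes from \cite{Chen,BGMO}.

\begin{lemma}\label{test}
Suppose that $M=n$ and that $\xi$ parametrizes the monic real polynomials of
degree $n$ annihilated by a linear functional $\ell$. Suppose that
$\ell(t^n)=0$ and that, for some $j_0\le n-2$, we have $\ell(t^j)=0$ for
$j<j_0$ and $\ell(t^j)>0$ for $j_0\le j<n$. Then, for small $\delta>0$, every
member $p$ of the family with $\alpha(p)\le z+\delta$ satisfies
$\|p-t^n\|\lesssim\delta$. In particular (H) holds, and $t^n$ is the global
minimizer.
\end{lemma}

\begin{proof}
Write $p=u^n+\sum_{j<n}r_ju^j$ with $u=t-\delta$. Then $p$ is a product of
factors $u+\rho$ and $u^2+\rho u+\omega$ with $\rho,\omega\ge0$, so all
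$r_j\ge0$. Now $\ell(u^j)$ is zero for $j<j_0$, is bounded below by a positive
constant for $j_0\le j<n$, and is $O(\delta)$ for $j=n$. Hence
$r_{n-1},r_{n-2}\lesssim\delta$. In each factor $\rho\le r_{n-1}$ and
$\omega\le r_{n-2}$, and the claim follows.
\end{proof}

Let $p_j$ denote the coefficient of $s^j$ in $p$. The family (\ref{tms})
consists of the monic sextics with $\ell(p)=p_3-2p_5=0$. For $z=-\sigma$ the
values $\ell(t^0),\dots,\ell(t^6)$ are $0,0,0,1,4\sigma,4,0$, so Lemma
\ref{test} applies.

Return to (H), and let $\W$ be the real span of $p^1,\dots,p^d$. Sharpness
makes these polynomials independent, and we identify $\xi-\xi^*$ with
$p_\xi-p^*\in\W$. \emph{The functionals $c_0,\dots,c_{n-2}$ are coordinates on
$\W$.} Otherwise some nonzero $v\in\W$ is divisible by $t^{n-1}$. Then
$(p^*+\epsilon v)/t^{n-1}$ has one simple real root near $t=0$, and this root
is nonpositive for all small $\epsilon$ of a suitable sign, contrary to
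sharpness.

The Wronskian of $p^0,\dots,p^d$ is a nonzero rational polynomial that
vanishes at $z$. Thus $z$ is algebraic; we denote its degree by $D$. Solving
$c_j(p_\xi)=0$, $0\le j\le n-2$, shows that $\xi^*\in\Q(z)^d$.

Define the weights
\[
w_j=\lceil (n-j)/2\rceil,\qquad 0\le j\le n-2 .
\]
For (\ref{tms}) they are $3,3,2,2,1$. Fix a monic real polynomial
$E(T)=\sum E_jT^j$ of degree $n$ whose roots are simple and lie on the
imaginary axis. The next lemma quantifies a familiar phenomenon \cite{BO}: a
multiple root can split by $\sqrt\delta$ vertically while moving only by
$O(\delta)$ horizontally.

\begin{lemma}\label{box}
Assume (H).

(i) If $\delta$ is small, $\xi\in\N$ and $\alpha(p_\xi)\le z+\delta$, then
$|c_j(p_\xi)|\lesssim\delta^{w_j}$ for $0\le j\le n-2$.

(ii) There is $\eta>0$ with the following property. Fix $K>0$. If $\delta$ is
small and, for $0\le j\le n-2$,
\begin{align*}
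|c_j(p_\xi)-c_n(p^*)E_j\delta^{w_j}|&\le\eta\,\delta^{w_j}
&&(n-j\text{ even}),\\
|c_j(p_\xi)|&\le K\delta^{w_j}&&(n-j\text{ odd}),
\end{align*}
then $\xi\in\N$ and $\alpha(p_\xi)-z\le C_K\delta$.
\end{lemma}

\begin{proof}
(i) Sharpness gives $\|\xi-\xi^*\|\le\delta/\tau$. Let $f$ be the monic factor
of $p_\xi$ that carries the $n$ roots near $z$. Both $f$ and $p_\xi/f$ depend
analytically on $\xi$, because they are coprime at $\xi^*$. So
$f=t^n+O(\delta)$. As in Lemma \ref{test}, $f$ is then a product of factors
$t+O(\delta)$ and $t^2+O(\delta)t+O(\delta)$. A term in $t^j$ in the expanded
product uses non-leading coefficients from at least $w_j$ factors. Hence
$c_j(f)=O(\delta^{w_j})$. Multiplication by $p_\xi/f$ preserves these bounds,
since $w_j$ is nonincreasing.

(ii) The assumptions give $\xi-\xi^*=O(\delta)$, so
$c_{n-1}(p_\xi)=O(\delta)$ and $c_n(p_\xi)=c_n(p^*)+O(\delta)$. Therefore, for
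bounded $T$,
\[
\frac{p_\xi(z+\sqrt\delta\,T)}{c_n(p^*)\,\delta^{n/2}}
=\tilde E(T)+O(\sqrt\delta),
\]
where $\tilde E$ is monic and real, has the same degree and parity as $E$, and
is within $O(\eta)$ of $E$. For small $\eta$ the roots of $\tilde E$ are
uniformly separated, and by symmetry they remain on the imaginary axis. By
Rouch\'e's theorem the left side has $n$ roots with $\Re\,T=O(\sqrt\delta)$.
The other roots of $p_\xi$ stay to the left of $z$.
\end{proof}

\section{Controller Design on an Arbitrary Grid}\label{grid}

This section concerns the family (\ref{tms}). Two combinations of the
controller coefficients turn out to govern the problem:
\begin{align*}
A&=3p_5+5p_1=3x_1+5y_1,\\
B&=9p_4+45p_2+125p_0=18+99x_0+125y_0+45y_2 .
\end{align*}
As $\xi$ ranges over $q^{-1}\Z^5$, the pair $(A,B)$ ranges over all of
$q^{-1}\Z^2$. At $\xi^*$ it equals $(A^*,351)$, where $A^*=144\sqrt{15}/25$.
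Note that $4\sqrt{15}A^*=1728/5=351-27/5$. Define
\begin{equation}\label{Rq}
R(q)=\min_{(A,B)\in q^{-1}\Z^2}
\Big(|B-351|^{1/2}+\big|B-\tfrac{27}5-4\sqrt{15}\,A\big|^{1/3}\Big).
\end{equation}

\begin{theorem}\label{all}
For the two-mass-spring family (\ref{tms}) and all large integers $q$,
\begin{equation}\label{formula}
\Delta(q)\asymp q^{-1/2}+R(q),
\qquad\text{and}\qquad q^{-1/2}\lesssim\Delta(q)\lesssim q^{-2/5}.
\end{equation}
For every $\theta\in[2/5,1/2]$ there is an infinite sequence of integers $q$
along which $\Delta(q)\asymp q^{-\theta}$.
\end{theorem}

We prove the theorem in four steps. A bar denotes conjugation in
$\Q(\sqrt{15})$. We use the classical fact that \emph{every axis-parallel
rectangle of sufficiently large area contains a point $(\nu,\bar\nu)$ with
$\nu\in\Z[\sqrt{15}]$}. Indeed, multiplication by a power of the unit
$4+\sqrt{15}$ preserves this lattice and the area, and makes the ratio of the
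sides bounded.

\medskip\noindent\emph{A basis.}
Put
\[
g=(s+\sigma)^6,\qquad h=(s+\sigma)^4(s-\tfrac23\sigma),\qquad
G=s^2-\tfrac35 .
\]
Explicitly, $h=s^5+\frac{10}3\sigma s^4+2s^3-\frac35s-\frac6{25}\sigma$. The
polynomials $g,\bar g,h,\bar h,G^2,G^3$ all satisfy $p_3=2p_5$. At $z=-\sigma$
the polynomials $G^2,G^3,h,g$ vanish to orders $2,3,4,6$. The polynomials
$\bar g,\bar h$ do not vanish there, and they have different logarithmic
derivatives, $-3/\sigma$ and $-5/\sigma$. The six polynomials are therefore
independent, and each member of the family can be written uniquely as
\begin{equation}\label{basis}
p=\beta g+\beta'\bar g+\gamma h+\gamma'\bar h+a_2G^2+a_3G^3,
\qquad \beta+\beta'+a_3=1 .
\end{equation}
The same observations show that the linear maps
\begin{equation}\label{tri}
(\beta',\gamma')\mapsto(c_0,c_1),\qquad
(\beta',\gamma',a_2,a_3)\mapsto(c_0,c_1,c_2,c_3)
\end{equation}
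are well defined and invertible.

The functionals $A$ and $B$ vanish on $h,\bar h,G^2$. On $g,\bar g,G^3$ the
pair $(A,B)$ takes the values $(A^*,351)$, $(-A^*,351)$, $(0,27/5)$. It follows
that
\begin{equation}\label{AB}
B-351=-\tfrac{1728}5\,a_3,\qquad
B-\tfrac{27}5-4\sqrt{15}\,A=\tfrac{3456}5\,\beta' .
\end{equation}

The condition $\xi\in q^{-1}\Z^5$ says that $qp$ has integer coefficients. In
that case uniqueness in (\ref{basis}) gives $\beta'=\bar\beta$,
$\gamma'=\bar\gamma$ and $a_2,a_3\in\Q$. Clearing denominators in the change of
basis, we find a positive integer $L$, independent of $p$ and $q$, with
$Lq\beta\in\Z[\sqrt{15}]$ and $Lqa_2,Lqa_3\in\Z$. We also choose $L$ so that
$Lh$ and $LG^2$ have coefficients in $\Z[\sqrt{15}]$.

\medskip\noindent\emph{The lower bound.}
Let $p$ attain $\delta=\Delta(q)$. Lemma \ref{box}(i) and (\ref{tri}) give
\[
|\beta'|,|\gamma'|\lesssim\delta^3,\qquad |a_2|,|a_3|\lesssim\delta^2 .
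\]
By (\ref{AB}), $R(q)\lesssim\delta$. If $a_2$ or $a_3$ is nonzero, then also
$1/q\lesssim\delta^2$, as required.

Suppose that $a_2=a_3=0$. Then $c_2,c_3=O(\delta^3)$. With $u=t-\delta$ write
\[
p=\sum_{j=0}^6r_ju^j=\prod_{i=1}^3(u^2+\rho_iu+\omega_i),
\qquad 0\le\rho_i,\omega_i\lesssim\delta .
\]
We have $r_4,r_5=O(\delta)$, $r_3=O(\delta^2)$ and
\[
r_2=c_2+3\delta c_3+6\delta^2c_4+10\delta^3c_5+15\delta^4=O(\delta^3).
\]
Since $\omega_i\omega_j\le r_2$ for $i\ne j$, we get $r_1\le r_5r_2$ and
$r_0\le r_4r_2$. Both are $O(\delta^4)$. Returning to the variable $t$ gives
$c_0,c_1=O(\delta^4)$, and hence $\beta'=O(\delta^4)$. But $\beta=1-\beta'$ is
close to $1$, and the norm $L^2q^2\beta\beta'$ of the nonzero algebraic integer
$Lq\beta$ is a nonzero integer. Thus $q^{-2}\lesssim\delta^4$, and again
$q^{-1/2}\lesssim\delta$.

\medskip\noindent\emph{The upper bound.}
We first bound $R(q)$. The numbers $\nu=q(B+4\sqrt{15}A)$ include all of
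$4\Z[\sqrt{15}]$. If $q^2\delta^5$ is a large enough constant, the fact about
rectangles gives such a $\nu$ with
\[
|\bar\nu/q-\tfrac{27}5|\le\delta^3,\qquad
|\nu/q-351-\tfrac{1728}5|\le\delta^2 .
\]
Averaging gives $|B-351|\le\delta^2$. Hence $R(q)\lesssim q^{-2/5}$.

Now set $\delta=K_0(q^{-1/2}+R(q))$, with a constant $K_0\ge1$ to be chosen.
The constants in the rest of this step do not depend on $K_0$. Take a grid
polynomial $p$ whose pair $(A,B)$ attains (\ref{Rq}). By (\ref{AB}),
$\beta'=O(\delta^3)$ and $a_3=O(\delta^2)$. Keep $\beta,\beta',a_3$ fixed. Then
$(c_0,c_2,c_4)$ is an invertible triangular affine function of
$(\gamma',a_2,\gamma)$. It equals $(E_0\delta^3,E_2\delta^2,E_4\delta)$ at a
real point whose coordinates are $O(\delta^3)$, $O(\delta^2)$, $O(\delta)$.
For a small constant $\eta'$, any $(\gamma',a_2,\gamma)$ within
$(\eta'\delta^3,\eta'\delta^2,\eta'\delta)$ of this point satisfies all the
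conditions of Lemma \ref{box}(ii), with a fixed $K$.

We reach such a point without leaving the grid by adding to $p$ a polynomial
\[
\frac Lq\,\big(\nu h+\bar\nu\bar h+lG^2\big),
\qquad\nu\in\Z[\sqrt{15}],\quad l\in\Z .
\]
The pair $(\nu,\bar\nu)$ must lie in a rectangle of area
$\asymp q^2\delta^4\ge K_0^4$, and $l$ must lie in an interval of length
$\asymp q\delta^2\ge K_0^2$. Both are possible once $K_0$ is large. Thus
$\Delta(q)\lesssim\delta$, which proves (\ref{formula}).

\medskip\noindent\emph{Every exponent occurs.}
Let $a_0/q_0$ run through the continued fraction convergents of $A^*$. Fix a
small $\epsilon>0$ and put
\[
m=\lfloor\epsilon q_0^{1-2\theta}\rfloor,\qquad q=q_0+5m,\qquad
qA=a_0,\qquad qB=351q_0+27m .
\]
Then $B-351=-1728m/q$ and $B-\frac{27}5-4\sqrt{15}A=O(q^{-2})$. If
$\theta=1/2$, then $m=0$, so $R(q)\lesssim q^{-2/3}$ and
$\Delta(q)\asymp q^{-1/2}$.

If $\theta<1/2$, the value of this pair in (\ref{Rq}) is
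$\delta=(1+o(1))\sqrt{1728\epsilon}\,q^{-\theta}$. Suppose that another pair
had value at most $\delta$. Subtracting the two and multiplying by $q$, we would
obtain integers $(X,Y)\ne(0,0)$ with $|Y|\le2q\delta^2$ and
$|Y-4\sqrt{15}X|\le2q\delta^3$. Then
\[
1\le|Y^2-240X^2|\le12q^2\delta^5 ,
\]
which is false for small $\epsilon$ and large $q$, because $\theta\ge2/5$. So
$R(q)=\delta$ and $\Delta(q)\asymp q^{-\theta}$. Theorem \ref{all} is proved.

\section{Controllers with $k$ Digits}\label{digits}

We now show that the powers of any fixed base are, up to a factor
$q^{o(1)}$, the worst denominators in Theorem \ref{all}. They still allow a
large improvement on rounding.

\begin{theorem}\label{decimal}
Fix an integer $b\ge2$, and let $q=b^k$ with $k\to\infty$.

(i) For the two-mass-spring family, $\Delta(q)=q^{-2/5+o(1)}$.

(ii) Assume (H) and $D\ge M-n+2$. If $\xi_q\in q^{-1}\Z^d$ and
$\xi_q-\xi^*=O(1/q)$, then $\alpha(p_{\xi_q})-z=q^{-1/n+o(1)}$. In particular,
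rounding the optimal two-mass-spring controller loses $q^{-1/6+o(1)}$.
\end{theorem}

We need the subspace theorem of Schmidt, in the form due to Schlickewei
\cite{Schl}; see also \cite{Bilu}.

\medskip\noindent{\bf Subspace Theorem.}
\emph{Let $N\ge2$, and let $S$ consist of $\infty$ and finitely many primes
(possibly none). For each $v\in S$ let $L_{v,1},\dots,L_{v,N}$ be independent
linear forms in $N$ variables, with real algebraic coefficients if $v=\infty$
and rational coefficients otherwise. For each $\epsilon>0$, the nonzero
$X\in\Z^N$ with
\[
\prod_{v\in S}\prod_{i=1}^N|L_{v,i}(X)|_v\le\|X\|^{-\epsilon}
\]
lie in finitely many proper rational subspaces.}
\medskip

The following consequence is obtained in a standard way. In dimension one it is
a case of Ridout's theorem \cite{Rid}.

\begin{lemma}\label{sub}
Let $\zeta^*\in\R^r$ have algebraic coordinates, not all rational. Suppose that
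$\zeta_q\in q^{-1}\Z^r$ tends to $\zeta^*$ along an infinite sequence of powers
$q$ of $b$. Then there are a rational affine subspace $\U\ni\zeta^*$, of
dimension $l\ge1$, and a subsequence with $\zeta_q\in\U$, such that
\[
\prod_{i=1}^l|qL_i(\zeta_q-\zeta^*)|\ge q^{-\epsilon}
\]
for all large $q$ in the subsequence. Here $\epsilon>0$ is arbitrary, and
$L_1,\dots,L_l$ are any independent linear forms on $\U-\zeta^*$ with real
algebraic coefficients.
\end{lemma}

\begin{proof}
Choose a rational affine subspace $\U$ of least dimension that contains
$\zeta_q$ for infinitely many $q$. It contains the limit $\zeta^*$, so
$l\ge1$. Parametrize $\U$ by $l$ of the coordinates. Let $X\in\Z^{l+1}$ consist
of $X_0=q$ and these $l$ coordinates of $q\zeta_q$. Then $\|X\|\asymp q$.

At $\infty$ use the form $X_0$ and the $l$ forms in $X$ that express
$qL_i(\zeta_q-\zeta^*)$. At the primes dividing $b$ use the coordinate forms.
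Since $\prod_{v\in S}|q|_v=1$, the double product is at most
$\prod_i|qL_i(\zeta_q-\zeta^*)|$. If the claim failed infinitely often, then
infinitely many $X$ would lie in one rational hyperplane. Dividing its equation
by $q$ would contradict the minimality of $\U$.
\end{proof}

To prove Theorem \ref{decimal}(i), suppose that $R(q)\le q^{-2/5-\epsilon}$ for
infinitely many powers of $b$. Apply Lemma \ref{sub} to minimizing pairs
$(A,B)$ in (\ref{Rq}), which tend to $(A^*,351)$. The only rational affine
subspaces through this point are the plane and the line $B=351$. On the plane,
the two forms in (\ref{Rq}) give $q^2R(q)^5\ge q^{-\epsilon}$. On the line, the
second form gives $qR(q)^3\ge q^{-\epsilon}$. Both are contradictions, and
Theorem \ref{all} now yields (i).

For (ii), we first observe that $p_\xi(z)$ cannot vanish identically on a
rational affine subspace through $\xi^*$. If it did, the minimal polynomial of
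$z$ would divide $p_\xi$ at every rational point of the subspace, and hence
would divide $p^*$. This would force $M-n\ge D-1$. In particular $\xi^*$ is
not rational.

We may therefore apply Lemma \ref{sub} to any subsequence of $\xi_q$, with
$L_1=c_0$. The other factors in the product are bounded, so
$|c_0(p_{\xi_q})|\ge q^{-1-o(1)}$.

Let $\delta=\alpha(p_{\xi_q})-z$, and let $t_1,\dots,t_n$ be the roots of the
factor $f=t^n+O(1/q)$. They are $O(q^{-1/n})$, so $\delta\lesssim q^{-1/n}$.
Also $\Re\,t_i\le\delta$, while $\sum t_i$ and $\sum t_i^2$ are $O(1/q)$. The
first sum gives $|\Re\,t_i|\lesssim\delta+1/q$, and the second then gives
$|t_i|\lesssim\delta+q^{-1/2}$. Hence
\[
q^{-1-o(1)}\le|c_0(p_{\xi_q})|\lesssim(\delta+q^{-1/2})^n .
\]
As $n\ge3$, this proves (ii).

\section{Other Plants with Rational Data}\label{general}

Assume (H), and put
\[
\kappa=\sum_{j=0}^{n-2}w_j=\lfloor(n+1)^2/4\rfloor-1 .
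\]
By Lemma \ref{box}, the set of $\xi\in\N$ with loss at most $\delta$ has volume
$\asymp\delta^\kappa$. Comparison with a grid cell suggests that $\Delta(q)$
should be about $q^{-d/\kappa}$. For (\ref{tms}) this would be $q^{-5/11}$,
which Theorem \ref{decimal} shows to be false. The discrepancy comes from
rational subspaces, meaning subspaces of $\W$ spanned by rational polynomials.

For a subspace $V\subset\W$, let $J(V)\subset\{0,\dots,n-2\}$ be the set of
orders of vanishing at $z$ of its nonzero elements. It has $\dim V$ elements.
Define
\begin{equation}\label{mu}
w(V)=\sum_{j\in J(V)}w_j,\qquad
\mu=\max_{V\ne\W,\ V\text{ rational}}\ \frac{\kappa-w(V)}{d-\dim V}.
\end{equation}
The ratio takes finitely many values, and $\kappa/d\le\mu\le\lceil n/2\rceil$.
The number $\mu$ is an extreme slope of a filtered space, in the sense of
Faltings and W\"ustholz \cite{FW}, from whom we borrow this way of organizing
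the subspace theorem.

\begin{theorem}\label{slope}
Assume (H). Then $\Delta(q)\le q^{-1/\mu+o(1)}$ as $q\to\infty$ through all
integers. Suppose in addition that
\begin{itemize}
\item[(I)] for some $V$ attaining the maximum in (\ref{mu}), the set $p^*+V$
contains no rational polynomial.
\end{itemize}
Then $\Delta(q)=q^{-1/\mu+o(1)}$ along the powers of any fixed base $b\ge2$.
\end{theorem}

Condition (I) holds, for example, whenever $1,\xi_1^*,\dots,\xi_d^*$ are
linearly independent over $\Q$.

\begin{proof}
Fix $0<\epsilon<1$ and put $\delta=q^{-(1-\epsilon)/\mu}$. We claim that for
large $q$ the box of Lemma \ref{box}(ii), with $K=\eta$, contains a grid point.
Suppose that it does not, for infinitely many $q$. Khinchin's flatness theorem
\cite[Chapter VII]{Barv} says that a convex body in $\R^d$ without integer
points has width $O_d(1)$ with respect to some nonzero integer linear
functional. Applied to the box dilated by $q$, it gives a nonzero integer
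functional $\phi=\sum\phi_jc_j$ with
\[
|\phi_j|\lesssim q^{-1}\delta^{-w_j}.
\]

Let $\Phi$ be a rational space of functionals, of least dimension $l$, that
contains $\phi$ for infinitely many $q$. Let $V$ be its annihilator. The forms
$\phi\mapsto\phi_j$ with $j\notin J(V)$ are independent on $\Phi$, because the
$c_j$ with $j\in J(V)$ are independent on $V$. They have algebraic
coefficients, and
\[
\prod_{j\notin J(V)}|\phi_j|\lesssim q^{-l}\delta^{-(\kappa-w(V))}
\le(q\delta^\mu)^{-l}=q^{-\epsilon l}.
\]
For $l=1$ this is impossible, since the left side is bounded away from zero.
For $l\ge2$, note that $\|\phi\|$ is at most a fixed power of $q$. The subspace
theorem with $S=\{\infty\}$ then contradicts the minimality of $\Phi$. This
proves the claim, and with it the upper bound.

Now let $V$ be as in (I), and let $\pi$ be a surjective linear map from $\R^d$
to $\R^{d-\dim V}$ with integer matrix and kernel $V$. Then $\pi\xi^*$ is not
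rational. Suppose that $\delta=\Delta(q)\le q^{-(1+\epsilon)/\mu}$ for
infinitely many powers of $b$, and let $\xi_q$ attain $\Delta(q)$. Apply Lemma
\ref{sub} to $\pi\xi_q$. The direction of $\U$ is $\pi V'$ for a rational
subspace $V'\supset V$ with $\dim V'=\dim V+l$.

Choose a basis $(v_j)_{j\in J(V')}$ of $V'$ with coefficients in $\Q(z)$, such
that $v_j$ has order $j$ at $z$ and $v_j\in V$ for $j\in J(V)$. Along the
subsequence, write $p_{\xi_q}-p^*=\sum\theta_jv_j$. Lemma \ref{box}(i) and
triangularity give $|\theta_j|\lesssim\delta^{w_j}$. The $\theta_j$ with
$j\notin J(V)$ are coordinates on $V'/V$. Since $V$ attains (\ref{mu}) and
$\kappa-w(V')\le\mu(d-\dim V')$, we have $w(V')-w(V)\ge\mu l$. Therefore
\[
q^{-\epsilon/2}\le\prod_{j\in J(V')\setminus J(V)}|q\theta_j|
\lesssim(q\delta^\mu)^l\le q^{-\epsilon l},
\]
a contradiction.
\end{proof}

We can evaluate $\mu$ when the degree $D$ of the optimal abscissa is large, and
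also, for a single constraint, when $D=2$.

\begin{theorem}\label{degree}
Assume (H).

(i) If $D\ge\frac52(M-n+2)$, then (I) holds and $1/\mu=d/\kappa$.

(ii) Suppose that $M=n$, so that the family is given by one rational linear
constraint $\ell(p)=0$, and that $D=2$. Let $\bar z$ be the algebraic conjugate
of $z$, and put
\[
f_i=(s-z)^i(s-\bar z)^{n-1-i},\qquad\lambda_i=\ell(f_i),\qquad0\le i\le n-1 .
\]
If all $\lambda_i\ne0$ and $\lambda_0+\lambda_1\ne0$, then (I) holds and
$1/\mu=2/(\lfloor n/2\rfloor+2)$.
\end{theorem}

\begin{proof}
(i) We saw in Section \ref{digits} that $\xi^*$ is not rational. So it suffices
to show that $V=0$ attains (\ref{mu}), that is, $w(V)\ge r\kappa/d$ for every
rational $V$ of dimension $r$ with $1\le r\le n-2$. The ratio $\kappa/d$ equals
$(n+3)/4$ for odd $n$ and $(n+3)/4-1/(4d)$ for even $n$. Hence
$\lceil n/4\rceil\le\kappa/d\le(n+3)/4$.

The Wronskian of a rational basis of $V$ is a nonzero rational polynomial of
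degree at most $r(M-r)$. It vanishes to order
\[
m=\sum_{j\in J(V)}j-\frac{r(r-1)}2
\]
at $z$, and hence at each conjugate of $z$. As $n-r\ge2$, we have
$M-r\le(n-r)(M-n+2)/2$. It follows that
\[
m\le r(M-r)/D\le r(n-r)/5 .
\]

If $n-r=2$, then $J(V)$ omits only the index $n-2-m$. Since $m+1<n/2$, the
omitted weight $\lceil(m+2)/2\rceil$ is at most $\lceil n/4\rceil\le\kappa/d$,
as needed.

Otherwise, let $m'$ be the number of $j\in J(V)$ with $n-j$ odd. Then
$4w(V)=2rn-r(r-1)-2m+2m'$, so
\[
4\big(w(V)-r\kappa/d\big)\ge r(n-r-2)-2m+2m' .
\]
For $n-r\ge4$ the bound on $m$ makes the right side positive. For $n-r=3$ and
$r\le3$ it is nonnegative, because $2\lfloor3r/5\rfloor\le r$. For $n-r=3$ and
$r\ge4$, the set $J(V)$ omits only two indices, so $2m'\ge n-6=r-3$. The right
side is then at least $4r/5-3>0$.

(ii) The polynomials $e_i=f_i/\lambda_i-f_{i+1}/\lambda_{i+1}$,
$0\le i\le n-2$, form a basis of $\W$, and $e_i$ has order $i$ at $z$. Thus
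$J(V)$ is the set of positions of first nonzero coordinates of elements of $V$
in this basis. Conjugation sends $e_i$ to $-e_{n-2-i}$. So, for rational $V$,
the set of positions of last nonzero coordinates is $n-2-J(V)$.

When both sets are listed in increasing order, each element of the first is at
most the corresponding element of the second. Hence
$\sum_{j\in J(V)}w_j\ge\sum_{j\in J(V)}w_{n-2-j}$. Taking complements, we get
\[
2(\kappa-w(V))\le\sum_{j\notin J(V)}(w_j+w_{n-2-j})
\le(d-\dim V)(\lfloor n/2\rfloor+2).
\]
Equality holds for $V=\mathrm{span}\{e_i:i\ne1,\,n-3\}$, which is rational
because it is stable under conjugation. If $p^*+V$ contained a rational
polynomial, then $p^*-\bar p^*=(\bar z-z)\sum f_i$ would lie in $V$. But its
coordinate along $e_1$ is $(\bar z-z)(\lambda_0+\lambda_1)\ne0$.
\end{proof}

\section{Examples and Fragility}\label{examples}

Each constraint in the following table defines a family of monic sextics, which
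we parametrize by five free coefficients. In each case Lemma \ref{test} shows
that $(s-z)^6$ is the sharp global minimizer, and Theorem \ref{decimal}(ii)
shows that rounding loses $q^{-1/6+o(1)}$. The best $k$-digit designs
nevertheless behave differently.

\begin{center}
\begin{tabular}{ccc}
constraint & $z$ & $\Delta(q)$ for $q=b^k$\\ \hline
$p_0+2p_2+4p_4=248$ & $-\sqrt2$ & $q^{-1/3+o(1)}$\\
$p_3=2p_5$ & $-\sqrt{15}/5$ & $q^{-2/5+o(1)}$\\
$p_0=2$ & $-2^{1/6}$ & $q^{-5/11+o(1)}$
\end{tabular}
\end{center}

For the first row, let $V$ consist of the multiples of $s^2-2$ of degree at most
five. Then $J(V)=\{1,2,3,4\}$, so $V$ attains the largest possible value
$\mu=3$. Every element of $p^*+V$ vanishes at $-\sqrt2$ but not at $\sqrt2$, so
(I) holds. The second row is the two-mass-spring system. Here
$(\lambda_i)=\frac45(5,-1,-4,-4,-1,5)$, so Theorem \ref{degree}(ii) gives a
second proof of Theorem \ref{decimal}(i). The third row follows from Theorem
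\ref{degree}(i).

For a mechanical example of Theorem \ref{degree}(i), take a chain of four unit
masses and unit springs with a sixth-order controller, so that $M=n=14$. The
plant is $1/a(s)$ with $a=s^8+6s^6+10s^4+4s^2$, and $\ell(p)$ is the
coefficient of $1/s$ in the expansion of $p/a$ at infinity. One finds
\[
\ell\big((s+X)^{14}\big)=4X(858X^6-3003X^4+2366X^2-350).
\]
This polynomial has seven simple real roots. Its first seven derivatives are
therefore positive at the largest root, which is about $1.56$, and Lemma
\ref{test} applies with $j_0=7$. Eisenstein's criterion at $7$ gives $D=6$. So,
for $q=b^k$, rounding loses $q^{-1/14+o(1)}$ and the best controller loses
$q^{-13/55+o(1)}$.

The improvement is already visible at the precision used in \cite{HO}. In
(\ref{tms}) take
\[
x_0=6.8408,\quad x_1=4.5855,\quad y_0=0.2272,\quad y_1=1.7085,\quad
y_2=-8.2841 .
\]
With $u=s+0.76$, the closed-loop polynomial is exactly
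\begin{multline*}
u^6+0.0255\,u^5+0.0799\,u^4+0.001296\,u^3+0.0013784\,u^2\\
+1.03936\cdot10^{-5}\,u+5.1272192\cdot10^{-6}.
\end{multline*}
To three figures, the first column of its Routh array is
\[
1,\quad0.0255,\quad0.0291,\quad4.45\cdot10^{-4},\quad5.85\cdot10^{-4},\quad
2.00\cdot10^{-6},\quad5.13\cdot10^{-6}.
\]
All entries are positive, so the decay rate exceeds $0.76$. The loss is below
$0.015$, compared with $0.112$ for rounding.

This gain requires the chosen coefficients to be implemented exactly. Changing
$y_0$ by $\epsilon$ changes $c_0$ by $\epsilon$. By Lemma \ref{box}(i), a design
that must tolerate an error of one unit in the last place of $y_0$ therefore
has worst-case loss at least of order $q^{-1/3}$.

\section{Concluding Remarks}\label{conclusions}

For the two-mass-spring system, a prescribed small loss in decay rate can be
achieved with asymptotically $5/12$ of the digits needed for rounding, and with
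no smaller fraction. This number depends on the arithmetic of the optimum as
well as on the multiplicity of the optimal pole. The constants in Theorem
\ref{all} are effectively computable. The estimates that rely on the subspace
theorem are not effective.

Several cases remain open. When (I) fails, Theorem \ref{slope} gives only an
upper bound on the loss. We have not treated minimizers with several distinct
rightmost roots. Finally, the results concern parameters that enter the
closed-loop polynomial affinely, such as transfer function coefficients. They
make no claim about quantizing the entries of a general state-space
realization.

\end{document}
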